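# Dictionary-Independent Recovery Guarantees for Non-Separable Reweighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Nagarajan proved that ℓ₁ reweighting derived from sparse Bayesian learning never does worse than ℓ₁ minimization, and that it succeeds on a set of signals of nonzero measure where ℓ₁ minimization fails. The set they construct depends on the dictionary, and its measure can be arbitrarily small. We remove this dependence by lowering the regularization parameter of their update to zero gradually. Consider any n × m dictionary and any identifiable support of size s, which allows s = n − 1. If the log-magnitudes of the nonzero coefficients are independent with densities at most 1/L, the algorithm returns the exact solution after finitely many linear programs, with probability at least 1 − 84s³m² log(20n)/L. Thus one coefficient distribution serves for every dictionary, whatever its coherence, conditioning or spark. We also show that L must grow at least linearly in m, and we extend the guarantee to non-negative and group sparse problems.**

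***Index Terms*—Coherent dictionaries, isolation lemma, iterative reweighting, sparse Bayesian learning, sparse representations.**

## I. Introduction

A basic task in compressive sensing and sparse coding is to solve

$$\min_x\|x\|_0\quad\text{s.t. } y=\Phi x, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has rank $n<m$ and nonzero columns $\phi_l$. Since (1) is intractable in general, it is often replaced by a sequence of linear programs

$$x^{(k+1)}\in\arg\min_x\sum_l w_l^{(k)}|x_l|\quad\text{s.t. } y=\Phi x, \tag{2}$$

with weights computed from earlier iterates [2]. The weights are called *non-separable* when each may depend on all of the coefficients.

Wipf and Nagarajan [12] studied non-separable weights derived from sparse Bayesian learning (SBL) [9], in the limit where a regularization parameter $\alpha$ tends to zero. Their Theorem 1 states that reweighting never increases $\|x\|_0$. Their Theorem 2 assumes $\mathrm{spark}(\Phi)=n+1$, meaning that any $n$ columns are independent. It states that if ℓ₁ minimization fails on a support of size $s<(n+1)/2$, then there is a set of signals of nonzero measure on that support for which reweighting succeeds and ℓ₁ minimization fails.

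This leaves open how large the set is, and whether anything is guaranteed uniformly as the dictionary becomes more coherent. We prove that when $\alpha$ is lowered gradually, the set has probability close to one under a distribution that depends only on the problem dimensions.

Section II reviews existing guarantees and explains why they give no such bound. Section III states the algorithm, the main theorem and a converse. Section IV gives two extensions, and Section V concludes. Proofs are in the Appendix.

## II. Existing Guarantees

### A. Scaled-Coefficient Results of Wipf et al.

Let $x_{(i)}$ denote the $i$th largest coefficient magnitude. Theorem 2 of [12] rests on a result of Wipf, Rao and Nagarajan [13]. If $\mathrm{spark}(\Phi)=n+1$, there are constants $\nu_i>0$ such that the noiseless SBL cost has no spurious local minima whenever $s<n$ and

$$x^*_{(i+1)}\le\nu_i\,x^*_{(i)},\qquad i=1,\dots,s-1. \tag{3}$$

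The closest result to ours is that of Wipf and Rao [11]. They showed that, for a *fixed* dictionary, log-uniform magnitudes (an approximate Jeffreys prior) satisfy (3) with probability tending to one as their range grows.

The constants in (3) must depend on the dictionary. Take any $x^*$ with support $\{1,\dots,s\}$, where $2\le s<n$, and set

$$\Phi=[\,I,\ h/\|h\|_2\,],\qquad h=(x_1^*,\dots,x_s^*,\epsilon,\dots,\epsilon)^T.$$

This dictionary has unit columns and spark $n+1$. For small $\epsilon>0$, the minimum ℓ₁ solution uses exactly the last $n-s+1<n$ columns, and the iteration of [12] never leaves it. Now choose $x^*$ with all successive ratios arbitrarily small. Some $\nu_i$ must then be smaller still. Hence, under any fixed prior, the probability of the cone (3) has infimum zero over dictionaries.

### B. Other Related Results

Wipf [10] established advantages of SBL-type penalties for structured and clustered dictionaries. Khajehnejad *et al.* [7] proved that a two-step reweighting improves the ℓ₁ threshold for Gaussian dictionaries and suitable coefficient distributions. Xiao and Slock [14] characterized stationary points of SBL, also for Gaussian dictionaries. Herzet *et al.* [6] showed that coefficient decay relaxes the coherence conditions for greedy pursuit.

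Chandrasekaran *et al.* [3] allow arbitrary designs, but they randomize the support and bound prediction error. Here the dictionary, the support and the signs are all worst-case, and the goal is exact recovery up to the limit of identifiability.

## III. Annealed Non-Separable Reweighting

### A. The Algorithm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For $\Sigma\succ0$ define

$$\|v\|_\Sigma=(v^T\Sigma^{-1}v)^{1/2},\qquad B(x,\Sigma)=\sum_l\frac{|x_l|}{\|\phi_l\|_\Sigma}\,\phi_l\phi_l^T .$$

A solution of $y=\Phi x$ is *basic* if its active columns are independent. Fix any schedule with

$$\alpha_1=\|y\|^2,\qquad \alpha_k/2\le\alpha_{k+1}\le\alpha_k,\qquad\alpha_k\to0 .$$

Let $x^{(1)}$ be a basic minimum ℓ₁ solution, and put $\Sigma_1=\alpha_1I$. For $k=1,2,\dots$, do the following.

1. Let $U_k$ be the span of the active columns of $x^{(k)}$. Set $w_l^{(k)}=\|\phi_l\|_{\Sigma_k}$ if $\phi_l\in U_k$, and $w_l^{(k)}=\infty$ otherwise. Let $x^{(k+1)}$ be any basic minimizer of (2).
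2. Starting from $\Sigma=\Sigma_k$, apply the update below one or more times, and call the result $\Sigma_{k+1}$:

$$\Sigma\leftarrow\alpha_{k+1}I+B(x^{(k+1)},\Sigma). \tag{4}$$

Update (4) is [12, eq. (32)], written in terms of the covariance matrix. The infinite weights in step 1 are those that arise in [12] as $\alpha\to0$. The difference is that [12] takes this limit within every iteration, whereas we take it along the iterations, as Chartrand and Yin [4] do for ℓ₂ reweighting. The algorithm needs no knowledge of $s$ or of the coefficient distribution.

### B. Uniform Recovery

Call a support $S$ *identifiable* if its columns are independent and their span $V_S$ contains no other column. Every $S$ with $|S|<\mathrm{spark}(\Phi)-1$ is identifiable.

The condition is necessary. If it fails, there is a nonzero null vector supported on $S$ and at most one further index. Moving along that vector turns any $x^*$ with support $S$ into a different solution that is at least as sparse.

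Let $y=\Phi x^*$, where $x^*$ has identifiable support $S$ of size $s\ge1$. The following two quantities affect only the number of iterations:

$$D=\frac{\max_{j\in S}|x_j^*|}{\min_{j\in S}|x_j^*|},\qquad K=\Big(\sum_{j\in S}\|\phi_j\|\Big)\max_{l\notin S}\frac{\|\Phi_S^\dagger\phi_l\|_1}{\mathrm{dist}(\phi_l,V_S)} .$$

The first statement below carries over from [12]. The second is our main result.

*Theorem 1:* The iterates satisfy $\|x^{(k+1)}\|_0\le\|x^{(k)}\|_0$.

*Theorem 2:* Let $\Phi$ be any dictionary and $S$ any identifiable support of size $s$. Suppose that the variables $\log|x_j^*|$, $j\in S$, are independent with densities at most $1/L$. With probability at least

$$1-\frac{84\,s^3m^2\log(20n)}{L}, \tag{5}$$

the following holds for all $2^s$ sign patterns and every run of the algorithm:

$$x^{(k+1)}=x^*\quad\text{whenever}\quad 32\,nK^2D^2\,\alpha_k<\alpha_1 . \tag{6}$$

If $\alpha$ is halved at each step, (6) gives exact recovery for all $k>\log_2(64nK^2D^2)$. Conditioning therefore enters the iteration count logarithmically, and does not enter (5) at all.

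*Corollary 1:* Suppose that some vector with identifiable support $S$ is not the unique minimum ℓ₁ representation of its signal. Let $Q$ be the set of vectors with the same support and signs, and with magnitudes at most one. Then ℓ₁ minimization fails in this sense throughout $Q$, while the following hold for the reweighted algorithm.

1. If the magnitudes are independent and log-uniform on $[e^{-L},1]$, with $L=84s^3m^2\log(20n)/\delta$, it succeeds with probability at least $1-\delta$.
2. It succeeds on a subset of $Q$ of Lebesgue measure at least $\exp(-168\,s^4m^2\log(20n))$.

Compared with [12, Theorem 2], the spark and sparsity assumptions are replaced by a necessary condition, and recovery occurs in finitely many steps. Compared also with [11] and [13], the guarantee is explicit and is the same for every dictionary.

The proofs of Theorems 1 and 2 allow $x^{(1)}$ to be any basic solution. One may therefore start from a basic output of the algorithm in [12], or of any other method, and never obtain a less sparse answer.

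### C. A Deterministic Recovery Condition

By Section II-A, no fixed coefficient vector with $s\ge2$ is recovered from every dictionary. We instead show that each dictionary excludes only a small fraction of the possible magnitudes, measured on a logarithmic scale.

Put $a_j=x_j^*\phi_j$ for $j\in S$. For $T\subseteq S$, let $\mathrm{vol}(T)$ be the volume of the parallelepiped spanned by $\{a_j:j\in T\}$, with $\mathrm{vol}(\emptyset)=1$. Let $T_r$ be the subset of size $r$ with the largest volume, with ties broken by a fixed ordering.

Given $T$, decompose each $v\in\mathbb R^n$ as

$$v=\sum_{i\in T}c_i(v)\,a_i+p(v),\qquad p(v)\perp V_T:=\mathrm{span}\{a_i:i\in T\}. \tag{7}$$

Attach to each $j\in S$ a set of at most $m$ positive *scales*:

$$E_j=\begin{cases}\{\|p(a_j)\|\},& j\notin T,\\[2pt] \{\|p(\phi_l)\|/|c_j(\phi_l)|\ :\ p(\phi_l)\ne0,\ c_j(\phi_l)\neq0\},& j\in T.\end{cases}$$

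Set $\theta=(20n)^{-10}$ and $\eta=\theta^2/n$. Two numbers $u,v\ge0$ are *apart* if $\min(u,v)\le\eta\max(u,v)$.

We call $x^*$ *separated* if the following hold for each $T\in\{T_0,\dots,T_s\}$ and all distinct $i,j\in S$.

- **(A)** Every element of $E_i$ is apart from every element of $E_j$.
- **(B)** If $i,j\in T$, then $|c_i(\phi_l)|$ and $|c_j(\phi_l)|$ are apart for every $l$.
- **(C)** If $i\in T$ and $j\notin T$, then $|c_i(a_j)|$ and $1$ are apart.

We call $x^*$ *generic* if every subspace that is spanned by columns of $\Phi$ and contains $y$ also contains $V_S$. This excludes finitely many proper subspaces of coefficient vectors. A generic vector with identifiable support is the unique solution of (1).

*Theorem 3:* If $x^*$ has identifiable support and is generic and separated, then (6) holds.

The idea is that, at each value of $\alpha$, a change of coordinates places every column close to one of at most $s$ complementary subspaces. Each subspace carries one term $a_j$, so the linear program nearly splits into one-sparse problems. It may choose wrong columns, but it gives appreciable weight only to columns almost parallel to the right ones. As a result, (4) evolves almost as though every linear program had returned $x^*$.

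Separation involves only $s+1$ sets $T$. This is what makes the numerator in (5) polynomial. A union bound over all hyperplanes spanned by columns could involve $\binom m{n-1}$ terms.

### D. A Wide Range Is Necessary

The dynamic range in Corollary 1 is very large. For worst-case dictionaries, this algorithm does need a range exponential in $m$.

*Theorem 4:* For every even $m\ge6$, there is a $3\times m$ dictionary with unit columns and identifiable support $\{1,2\}$ such that the algorithm fails for almost every positive $x^*$ on this support with

$$|\log(x_2^*/x_1^*)|<(m-4)/602 .$$

The same is true if $\alpha_k=0$ for all $k\ge2$.

Thus, for $n=3$ and $s=2$, the log-uniform range needed to succeed with probability $1/2$ on every dictionary has $L$ between constant multiples of $m$ and $m^2$.

## IV. Extensions

*Non-Negative Coefficients:* The tracking argument uses only two facts about (2): its solution represents $y$, and it costs no more than $x^*$. The final step shows that $x^*$ is the unique minimizer even without sign constraints. Theorems 1–3 therefore remain valid when $x^*\ge0$ and the constraint $x\ge0$ is added.

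*Simultaneous Approximation:* Let $Y=\Phi X^*$ with $X^*$ row sparse. Replace $|x_l|$ by the row norm $\|x_{l\cdot}\|_2$ in (2) and (4), take $\alpha_1=\|Y\|_F^2$, and allow any minimizer. Fix the unit directions $u_j^T$ of the nonzero rows arbitrarily. Then Theorem 2 holds with row norms as the magnitudes.

To see this, define separation using $a_j=\|x^*_{j\cdot}\|_2\phi_j$. In Lemma 2 below, use the matrices $R\phi_lx_{l\cdot}$, $Ra_ju_j^T$ and $z_ju_j^T$ with Frobenius inner products. In the final step of Theorem 3, replace $c_j(v)$ by $c_j(Vu_j)$ for a matrix argument $V$. All the estimates are unchanged.

## V. Conclusion

With a gradually decreasing regularizer, non-separable ℓ₁ reweighting recovers every identifiable support with high probability, under one prior that does not depend on the dictionary. The result concerns noiseless data and exact arithmetic, and its constants are not meant to predict practical performance. We do not know whether a polynomial bound such as (5) holds when $\alpha$ is set to zero from the outset. The gap between $m$ and $m^2$ also remains open.

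## Appendix

*Proof of Theorem 1:* Step 1 ensures $U_{k+1}\subseteq U_k$. Since the iterates are basic, $\|x^{(k)}\|_0=\dim U_k$. ■

For the next three proofs, assume that $x^*$ is separated, and put $M=\sum_{j\in S}a_ja_j^T$.

*Lemma 1 (Block Structure):* Let $\alpha>0$ and $\Lambda=\alpha I+M$. There exist an invertible matrix $R$, an orthogonal decomposition $\mathbb R^n=\bigoplus_{j\in S}H_j$ (with zero summands allowed), and vectors $z_j\in H_j$ such that:

1. $\|Ra_j-z_j\|\le\theta$ for every $j\in S$;
2. every $R\phi_l$ is within distance $\theta\|R\phi_l\|$ of some $H_j$;
3. $I\preceq R\Lambda R^T\preceq4nI$.

*Proof:* Let $\tau=\sqrt\alpha$. Choose $r$ to maximize $\mathrm{vol}(T_r)\tau^{-r}$, and set $T=T_r$. Then $T$ maximizes $\mathrm{vol}(T)\tau^{-|T|}$ over all subsets of $S$.

Let $i\in T$ and $j\in S\setminus T$. Comparing $T$ with $T\setminus\{i\}$ and with $T\cup\{j\}$ gives

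$$d_i:=\mathrm{dist}(a_i,V_{T\setminus\{i\}})\ge\tau,\qquad\|p(a_j)\|\le\tau. \tag{8}$$

Exchanging $i$ for $j$ multiplies the volume by at least $|c_i(a_j)|$, so $|c_i(a_j)|\le1$. Condition (C) improves this to

$$|c_i(a_j)|\le\eta. \tag{9}$$

Define $Rv=(c(v),p(v)/\tau)\in\mathbb R^T\oplus V_T^\perp$, and identify this space isometrically with $\mathbb R^n$. Then $Ra_i=e_i$ for $i\in T$.

No two numbers in the interval $J=(\sqrt\eta\,\tau,\ \tau/\sqrt\eta)$ are apart. By (A), there is therefore an index $j_0\in S$ such that $E_j\cap J=\emptyset$ for all $j\ne j_0$.

For $j\ne j_0$, let $H_j=\mathrm{span}(e_j)$ if $j\in T$, and $H_j=\{0\}$ otherwise. Let $H_{j_0}$ be the orthogonal complement of these spaces; it contains $0\oplus V_T^\perp$. Put $z_j=e_j$ for $j\in T$, and $z_{j_0}=(0,p(a_{j_0})/\tau)$ if $j_0\notin T$. Set all remaining $z_j$ to zero.

If $j\notin T$ and $j\ne j_0$, then (8) and $E_j\cap J=\emptyset$ give $\|p(a_j)\|\le\sqrt\eta\,\tau$. With (9), it follows that for every $j\in S$,

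$$\|Ra_j-z_j\|^2\le(s-1)\eta^2+\eta\le n\eta=\theta^2 .$$

This proves the first claim.

For the second, write $R\phi_l=(c,p/\tau)$. If $T$ is empty or $c=0$, this vector lies in $H_{j_0}$. Otherwise let $i$ maximize $|c_i|$. By (B), $|c_j|\le\eta|c_i|$ for $j\ne i$. Since $E_i\cap J=\emptyset$ unless $i=j_0$, one of the following cases applies.

- If $i=j_0$, the squared distance to $H_{j_0}$ is at most $s\eta^2c_i^2$.
- If $i\ne j_0$ and $\|p\|/\tau\le\sqrt\eta\,|c_i|$, the squared distance to $H_i$ is at most $s\eta c_i^2$.
- If $|c_i|\le\sqrt\eta\,\|p\|/\tau$, the squared distance to $H_{j_0}$ is at most $\|c\|^2\le s\eta\|p\|^2/\tau^2$.

Each bound is at most $\theta^2\|R\phi_l\|^2$.

Finally, let $G$ be the Gram matrix of $\{a_i:i\in T\}$. Then

$$R\Lambda R^T=(\tau^2G^{-1}\oplus I)+\sum_{j\in S}(Ra_j)(Ra_j)^T .$$

The first term and the terms with $j\in T$ together dominate $I$. Since $(G^{-1})_{ii}=d_i^{-2}$, (8) shows that the first term has norm at most $n$. Since $\|z_j\|\le1$, the sum has norm at most $n(1+\theta)^2\le2n$. ■

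*Lemma 2 (Tracking):* Let $\Lambda=\alpha I+M$ with $\alpha>0$, and suppose that $\Sigma$ and $\Sigma'$ both lie between $\Lambda/8$ and $8n\Lambda$. If $\Phi x=y$ and

$$\sum_l\|x_l\phi_l\|_\Sigma\le\sum_{j\in S}\|a_j\|_\Sigma, \tag{10}$$

then

$$-\Lambda/8\preceq B(x,\Sigma')-B(x^*,\Sigma')\preceq\Lambda/8 .$$

*Proof:* Take $R$, $H_j$ and $z_j$ from Lemma 1. Define the inner-product norms $|v|=\|R^{-1}v\|_\Sigma$ and $|v|'=\|R^{-1}v\|_{\Sigma'}$. Both $R\Sigma R^T$ and $R\Sigma'R^T$ lie between $I/8$ and $32n^2I$. Hence both norms lie between $\|v\|/(6n)$ and $3\|v\|$.

Put $v_l=x_lR\phi_l$. Since $a_ja_j^T\preceq\Lambda$, we have $\|a_j\|_\Sigma\le3$. By (10), $\sum_l|v_l|\le3n$, and so $\sum_l\|v_l\|\le18n^2$.

Assign each $l$ to a block $H_{j(l)}$ supplied by Lemma 1, and let $\tilde v_l$ be the Euclidean projection of $v_l$ onto that block. Define

$$t_j=\sum_{l:\,j(l)=j}\tilde v_l,\qquad\sigma_j=\sum_{l:\,j(l)=j}|\tilde v_l| .$$

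We have $\sum_l\|v_l-\tilde v_l\|\le18n^2\theta$. Because $\sum_lv_l=\sum_jRa_j$, the vector $\sum_j(t_j-z_j)$ has norm at most $19n^2\theta$. Each $t_j-z_j$ is an orthogonal projection of this vector, so $\|t_j-Ra_j\|\le20n^2\theta$. Therefore

$$\sum_l\|v_l-\tilde v_l\|+\sum_j\|t_j-Ra_j\|\le38n^3\theta . \tag{11}$$

The triangle inequality gives $\sigma_j\ge|t_j|$. From (10) and (11),

$$\Delta:=\sum_j(\sigma_j-|t_j|)\le114n^3\theta,\qquad\sum_j\sigma_j\le4n .$$

Choose $u_j$ with $|u_j|=1$ and $t_j=|t_j|u_j$. Expanding squares in the inner product of $|\cdot|$ yields

$$\sum_{l:\,\tilde v_l\ne0}\frac{\big|\tilde v_l-|\tilde v_l|u_{j(l)}\big|^2}{|\tilde v_l|}=2\Delta .$$

By the Cauchy–Schwarz inequality,

$$\sum_l\big|\tilde v_l-|\tilde v_l|u_{j(l)}\big|\le\sqrt{8n\Delta}\le31n^2\sqrt\theta . \tag{12}$$

Also, $\sum_j|\sigma_ju_j-t_j|=\Delta$.

Let $F(v)=vv^T/|v|'$, with $F(0)=0$. This map is continuous and positively homogeneous of degree one. Away from zero its derivative has norm at most $2(6n)+3(6n)^2\le120n^2$. It is therefore $120n^2$-Lipschitz from the Euclidean norm to the spectral norm.

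Now make the successive replacements

$$\sum_lF(v_l)\ \to\ \sum_lF(\tilde v_l)\ \to\ \sum_lF(|\tilde v_l|u_{j(l)})=\sum_jF(\sigma_ju_j)\ \to\ \sum_jF(t_j)\ \to\ \sum_jF(Ra_j).$$

By (11) and (12), the total Euclidean displacement of the arguments is at most

$$38n^3\theta+6n\big(31n^2\sqrt\theta+114n^3\theta\big)\le200n^3\sqrt\theta .$$

The first and last sums thus differ in norm by at most $24000\,n^5\sqrt\theta<1/8$. They equal $RB(x,\Sigma')R^T$ and $RB(x^*,\Sigma')R^T$, respectively. The claim follows from $I\preceq R\Lambda R^T$. ■

*Proof of Theorem 3:* By genericity, every $U_k$ contains $V_S$. Hence all weights on $S$ are finite, and $x^{(k+1)}$ satisfies (10) with $\Sigma=\Sigma_k$.

Put $\Lambda_k=\alpha_kI+M$, so that $\Lambda_k/2\preceq\Lambda_{k+1}\preceq\Lambda_k$. We show by induction that

$$\Lambda_k/4\preceq\Sigma_k\preceq8n\Lambda_k . \tag{13}$$

Condition (A) for $T_0=\emptyset$ says that the numbers $\|a_j\|$ are pairwise apart. If $A$ is the largest, then $\|y\|\ge(1-n\eta)A$ and $\|M\|\le(1+n\eta^2)A^2\le3\|y\|^2$. This gives (13) for $k=1$.

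Assume (13) at step $k$. Consider an application of (4) whose input $\Sigma'$ satisfies

$$\Lambda_{k+1}/4\preceq\Sigma'\preceq8n\Lambda_k, \tag{14}$$

as $\Sigma_k$ does. Then $\|a_j\|_{\Sigma'}\le2$, so $B(x^*,\Sigma')\succeq M/2$.

For the upper bound, use $|\xi^Ta_j|\le\|a_j\|_{\Sigma'}(\xi^T\Sigma'\xi)^{1/2}$ and $\Sigma'\preceq16n\Lambda_{k+1}$. For every $\xi$,

$$\xi^TB(x^*,\Sigma')\xi\le(\xi^T\Sigma'\xi)^{1/2}\sum_j|\xi^Ta_j|\le(\xi^T\Sigma'\xi)^{1/2}(n\,\xi^TM\xi)^{1/2}\le4n\,\xi^T\Lambda_{k+1}\xi .$$

Hence $\alpha_{k+1}I+B(x^*,\Sigma')$ lies between $\Lambda_{k+1}/2$ and $(4n+1)\Lambda_{k+1}$.

By Lemma 2 with $\Lambda=\Lambda_k$, replacing $x^*$ by $x^{(k+1)}$ changes this matrix by at most $\Lambda_k/8\preceq\Lambda_{k+1}/4$ in either direction. The output of (4) therefore lies between $\Lambda_{k+1}/4$ and $8n\Lambda_{k+1}$. In particular it satisfies (14) again. This proves (13) at step $k+1$, for any number of inner updates.

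It remains to obtain exact recovery. Use (7) with $T=S$, and put

$$\kappa=\max_{l\notin S}\frac{\|c(\phi_l)\|_1}{\|p(\phi_l)\|}.$$

Identifiability makes $\kappa$ finite, and the definitions give $\kappa\|y\|\le KD$. The linear functional $f(v)=\sum_{j\in S}\|a_j\|_{\Sigma_k}c_j(v)$ satisfies $f(\phi_j)=\mathrm{sign}(x_j^*)\,w_j^{(k)}$ for $j\in S$.

For $l\notin S$, write $p=p(\phi_l)$. By (13), $|f(\phi_l)|\le2\kappa\|p\|$. Since $Mp=0$, (13) also gives

$$\|p\|^2=p^T\phi_l\le\|\phi_l\|_{\Sigma_k}(p^T\Sigma_kp)^{1/2}\le w_l^{(k)}\sqrt{8n\alpha_k}\,\|p\| .$$

The condition in (6) implies $32n\kappa^2\alpha_k<1$, and hence $|f(\phi_l)|<w_l^{(k)}$. Every solution of $y=\Phi x$ then satisfies

$$\sum_lw_l^{(k)}|x_l|\ge f(y)=\sum_{j\in S}w_j^{(k)}|x_j^*| .$$

Equality forces $x$ to vanish outside $S$, so $x^*$ is the unique minimizer of (2). ■

*Proof of Theorem 2:* Almost surely, $x^*$ is generic for all sign patterns. Separation depends only on the magnitudes. By Theorem 3, it suffices to bound the probability that separation fails.

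Fix a set $T$ and a pair $\{i,j\}\subseteq S$. Up to factors determined by $\Phi$ and $T$:

- each element of $E_j$ equals $|x_j^*|$;
- $|c_i(\phi_l)|$ equals $1/|x_i^*|$;
- $|c_i(a_j)|$ equals $|x_j^*/x_i^*|$.

So each requirement in (A)–(C) for this pair either holds automatically or excludes $\log|x_i^*/x_j^*|$ from a fixed interval of length $2\log(1/\eta)$. There are at most $m^2+m\le2m^2$ such requirements.

The set $T_r$ is itself random. We handle this with the argument behind the isolation lemma of Mulmuley, Vazirani and Vazirani [8]; see [1] for bounded densities. Fix $r$ and the pair $\{i,j\}$, and condition on all magnitudes except $|x_i^*|$.

Changing $|x_i^*|$ multiplies the volumes of all sets containing $i$ by a common factor, and leaves the other volumes unchanged. Thus $T_r$ is one of at most two sets determined by the conditioning: the best $r$-set containing $i$, and the best one omitting it.

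A violation for this $r$ and this pair therefore requires $\log|x_i^*|$ to lie in a fixed union of at most $4m^2$ intervals. Its conditional probability is at most $8m^2\log(1/\eta)/L$. Summing over $r$ and over pairs, and using $\log(1/\eta)\le21\log(20n)$, bounds the failure probability by

$$(s+1)\binom s2\frac{8m^2\log(1/\eta)}L\le\frac{84s^3m^2\log(20n)}L .\qquad■$$

*Proof of Corollary 1:* A vector $x$ with support $S$ is the unique ℓ₁ minimizer exactly when

$$\sum_{j\in S}\mathrm{sign}(x_j)h_j+\sum_{l\notin S}|h_l|>0$$

for every nonzero $h\in\ker\Phi$. This condition depends only on the support and signs, so it fails throughout $Q$.

The first claim now follows from Theorem 2. For the second, take $\delta=1/2$. The joint density of the magnitudes is at most $(e^L/L)^s$. A set of probability at least $1/2$ therefore has measure at least $\tfrac12L^se^{-sL}\ge e^{-sL}$. ■

*Proof of Theorem 4:* Let $N=(m-4)/2$ and $q=1+1/300$, so that $N\log q\ge(m-4)/602$. For $\epsilon\in(0,1/2]$ to be chosen, take the normalizations of

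$$\phi_1=(1,0,\epsilon),\quad\phi_2=(0,1,\epsilon),\quad e_3,\quad\psi_l=(1,q^l,0)\quad(|l|\le N).$$

The support $\{1,2\}$ is identifiable. Steps 1 and 2 are invariant under rescaling of columns, and ordinary ℓ₁ minimization with unit columns corresponds to $\Sigma=I$. We may therefore work with the displayed vectors. Since $\|\phi_1\|=\|\phi_2\|$, this preserves $x_2^*/x_1^*$. By homogeneity, assume $\|y\|=1$.

Apart from finitely many ratios, $q^l<x_2^*/x_1^*<q^{l+1}$ for some $-N\le l<N$. Put

$$b_1=x_1^*\psi_l,\qquad b_2=x_1^*\psi_{l+1},\qquad b_3=\epsilon(x_1^*+x_2^*)e_3 .$$

Then $y=\sum_i\beta_ib_i$, where $\beta_1,\beta_2>0$, $\beta_1+\beta_2=1$ and $\beta_3=1$. Call this three-column representation $x'$. We have $1/2\le\|b_1\|,\|b_2\|\le2$ and $\|b_3\|\le2\epsilon$. We show that every iterate equals $x'$.

Let $\mathcal F$ consist of $I$ (regarded as $\alpha=1$, $g=0$) and all matrices

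$$\Sigma=\alpha I+\sum_{i=1}^3g_ib_ib_i^T,\qquad0\le\alpha\le1,\quad g_i\ge\beta_i^2/2,\quad g_1,g_2\le100 .$$

Each is block diagonal, and its leading $2\times2$ block is at most $801I$. Hence $\|b_i\|_\Sigma\ge1/100$ for $i=1,2$.

Update (4) at $x'$ replaces $g_i$ by $\beta_i/\|b_i\|_\Sigma$. This is at most $100$ for $i=1,2$. It is at least $\beta_i/2$ when $\Sigma=I$, and at least $\beta_i\sqrt{g_i}\ge\beta_i^2/2$ otherwise. So the update preserves $\mathcal F$. It remains to show that $x'$ is the unique minimizer of (2) for every $\Sigma\in\mathcal F$.

Define a linear functional by $f(b_i)=\|b_i\|_\Sigma$. As in the proof of Theorem 3, it suffices to show $|f(v)|<\|v\|_\Sigma$ for every column $v$ not used by $x'$.

Let $\omega$ be the angle between $b_1$ and $b_2$ in the inner product of $\|\cdot\|_\Sigma$. For $v=\sum_i\lambda_ib_i$ and $\mu_i=\lambda_i\|b_i\|_\Sigma$,

$$\|v\|_\Sigma^2-f(v)^2=-2\mu_1\mu_2(1-\cos\omega)-2\mu_3(\mu_1+\mu_2). \tag{15}$$

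For the other columns $\psi_{l'}$ we have $\lambda_1\lambda_2<0$ and $\lambda_3=0$, so (15) is positive.

For $v=x_1^*\phi_1$ and $v=x_2^*\phi_2$, the planar components are, respectively,

$$\frac{qb_1-b_2}{q-1}\qquad\text{and}\qquad\frac{x_2^*}{x_1^*q^l}\cdot\frac{b_2-b_1}{q-1},$$

and $0<\lambda_3<1$. Thus $\mu_1\mu_2<0$ and $|\mu_1|,|\mu_2|\ge3$. Since $|\mu_1+\mu_2|\le\max(|\mu_1|,|\mu_2|)$, (15) is positive provided that

$$3(1-\cos\omega)>\|b_3\|_\Sigma . \tag{16}$$

Let $G$ be the Euclidean Gram matrix of $b_1,b_2$. The norm $\|G^{-1}\|$ is bounded in terms of $N$ alone. In the basis $b_1,b_2$, the planar block of $\Sigma$ is $\alpha G^{-1}+\mathrm{diag}(g_1,g_2)$. For $\alpha<1$ we have $\max(g_1,g_2)\ge1/8$, so

$$\cos^2\omega\le\prod_{i=1}^2\frac{\alpha(G^{-1})_{ii}}{\alpha(G^{-1})_{ii}+g_i}\le8\alpha\|G^{-1}\| .$$

Hence there is $\bar\alpha\in(0,1)$, depending only on $N$, such that $\cos\omega\le1/2$ whenever $\alpha\le\bar\alpha$. In that range $\|b_3\|_\Sigma\le g_3^{-1/2}\le\sqrt2<3/2$, which gives (16).

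If $\alpha>\bar\alpha$, the planar block lies between $\bar\alpha I$ and $801I$. Then $1-\cos\omega$ is bounded below by a positive constant depending only on $N$, while $\|b_3\|_\Sigma\le2\epsilon/\sqrt{\bar\alpha}$. Choosing $\epsilon$ small enough in terms of $N$ gives (16) here as well. ■

*Attribution:* The exchange argument that bounds $|c_i(a_j)|$ in Lemma 1 is the classical maximal-volume principle; see, for example, [5].
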